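\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}

\title{A short proof of the generalization phase transition\\ in Bayesian diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does a denoiser built from finitely many images stop generalizing and start retrieving them? For Bayesian information restricted diffusion (BIRD) models, Hunt, Kamb and Ganguli answer with a formula. To leading order, the posterior over $N$ training images has entropy $\max(\ln N-I,0)$, where $I$ is the mutual information between an image and what a pixel observes of it. Their derivation solves a random energy model by saddle point methods. We prove the formula, in its pointwise, test set and training set forms, from two applications of Jensen's inequality. The argument uses no density of states and no free energy. It recovers the stated $O(\ln\ln N)$ error in the memorizing phase, improves it to a negative power of $N$ in the generalizing phase, and removes the rate function hypothesis from the training set theorem. On the phase boundary itself the error is $o(\ln N)$, and an example shows that $O(\ln\ln N)$ is false there.
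\end{abstract}

\section{Introduction and related work}

The Bayes optimal diffusion model for a finite training set reproduces its training images \cite{biroli}. If each pixel may see only a patch of the noisy image, the same construction produces new images, and these resemble the outputs of trained networks \cite{kamb,niedoba}. Hunt, Kamb and Ganguli \cite{hkg} allow arbitrary restrictions on what a pixel sees, and call the resulting models BIRD models. Their main theorem says that such a model memorizes when the information in its observation exceeds the logarithm of the number of training images.

Following \cite{biroli}, their proof views the posterior as the Gibbs measure of a random energy model \cite{derrida}. It estimates the density of states, passes from the microcanonical to the canonical ensemble, and compares a constrained saddle point with an unconstrained one. It then identifies the annealed entropy with a divergence. A further analysis handles observations that come from a training image.

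Related calculations are known for random codes \cite{mezard} and for kernel density estimators \cite{kde}. The rigorous form of this method proves a large deviation principle for the empirical measure of the energies and applies Varadhan's lemma \cite{dorlas,jana}. That gives the free energy to leading order, from which the entropy must still be extracted.

Two other subjects come close to the theorem. In importance sampling, Chatterjee and Diaconis \cite{chatterjee} show that the necessary sample size is roughly the exponential of a Kullback--Leibler divergence. Their estimate could supply the law of large numbers that we need in the generalizing phase. Phan, Mackey and Alvarez-Melis \cite{phan} prove that the mean entropy of the normalized weights is at least $\ln N$ minus this divergence, up to $\ln 2$. In channel resolvability, Hou and Kramer \cite{hou} prove soft covering by one application of Jensen's inequality; see also Hayashi \cite{hayashi}.

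Neither of our two inequalities is new. One is that of Hou and Kramer. The other is the monotonicity of R\'enyi divergence in its order \cite{vanerven}, combined with Markov's inequality. Our contribution is to show that they suffice for the whole theorem:

(1) We prove the pointwise formula, with its error term, in three short steps. The memorizing phase is handled by applying to the training set the same inequality that bounds the divergence for the true distribution.

(2) We prove the test set and training set formulas. The latter becomes an inequality valid for every $N$, with no assumption about rate functions.

(3) We determine two points at which the wording of \cite{hkg} needs care. The error term cannot hold on the phase boundary. The phrase ``sub-exponential tails'' must be understood as the rate function hypothesis that the proof in \cite{hkg} uses. We give a counterexample for each point.

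The main text explains the argument. App.~\ref{app:notation} states the hypotheses, App.~\ref{app:proof} contains the complete proof, and App.~\ref{app:relation} contains the counterexamples, which the proof does not use.

\section{Overall framework}

A training set $\cD=(\varphi_1,\dots,\varphi_N)$ is drawn i.i.d.\ from a distribution $P_0$. We write $n=\ln N$. Forward diffusion turns an image $\varphi$ into a noisy image $\phi_t$, of which pixel $x$ receives a restricted observation $\cC=\cC_{x,t}$. Only the composite channel matters here. We denote its density by $P(c|\varphi)$, and put
\[
P_{test}(c)=\int P(c|\varphi)\,P_0(d\varphi),\qquad w(\varphi)=\frac{P(c|\varphi)}{P_{test}(c)} .
\]
Thus $w$ is the density of the true posterior $P_{test}(\varphi|c)$ with respect to $P_0$.

A BIRD denoiser averages the training images with the posterior weights $p_i=w(\varphi_i)/(N\overline w)$, where a bar denotes an average over $\cD$. The entropy of these weights is
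\begin{equation}\label{eq:S}
S=-\sum_i p_i\ln p_i=n+\ln\overline w-\frac{\overline{w\ln w}}{\overline w}\ \in[0,n].
\end{equation}
The model memorizes when $S$ is negligible compared with $n$. The information carried by the observation $c$ is its Bayesian surprise,
\[
K(c)=D_{KL}\big(P_{test}(\varphi|c)\,\|\,P_0\big)=\E_{P_0}[w\ln w].
\]
The mean of $K(\cC)$ over $\cC\sim P_{test}$ is the mutual information $I=I(\varphi;\cC)$.

\section{Two inequalities locate the memorization-generalization transition}

The theorem of \cite{hkg} (their Eq.~(4) and Theorems D.1--D.3) states that, to leading order in $n$,
\begin{equation}\label{eq:main}
S=\begin{cases} n-K & n>K\qquad\text{(generalization)}\\ 0 & n\le K\qquad\text{(memorization)}\end{cases}
\end{equation}
for a fixed observation. For a random observation of a test image or of a training image, the same holds with $I$ in place of $K$.

The first inequality says when a sample mean can be trusted. For $v\ge0$ with mean one,
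\[
\E[\overline v\ln\overline v]\le\E[v\ln(1+v/N)].
\]
In the generalizing phase it lets us replace both averages in \eqref{eq:S} by their expectations, which gives $S\approx n-K$. It also settles the training set theorem in both phases. The reason is that $\overline w$ is the likelihood ratio between the training and test experiments.

The second inequality bounds a surprise from below. If $u$ is any multiple of the likelihood and $0<s<1$, then under any prior $\mu$,
\[
(1-s)\times\text{surprise}\ \ge\ s\ln\mu(u\ge1)-\ln\E_\mu u^s .
\]
Intuitively, this bound survives sampling. A sample is unlikely to inflate the moment $\E_\mu u^s$ by much. It also reproduces the probability $\mu(u\ge1)$, as long as that probability is somewhat larger than $1/N$. In the memorizing phase we can choose $s$ and $u$ so that the probability is just above $1/N$ and the lower bound on the surprise is just below $n$. The surprise of the sample is $n-S$, so $S$ must be small.

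\section{Discussion}

The transition \eqref{eq:main} can be proved without describing the energy landscape. The generalizing phase needs two sample means, and the memorizing phase needs one moment and one count. The rate function enters only through two estimates for a single image, and for observations of training images it does not enter at all. As in \cite{hkg}, the result concerns the posterior at one pixel and one time. It does not by itself describe a whole reverse trajectory or a trained network.

\appendix

\section{Notation and hypotheses}\label{app:notation}

\subsection{Notation conventions}

\begin{itemize}
\item Limits are taken as $N\to\infty$. The prior, the channel, the dimension and the observation $c$ may all depend on $N$. We always assume $0<P_{test}(c)<\infty$.
\item $\E$ averages over $\varphi\sim P_0$ or over $\cD$, with $c$ fixed.
\item Under $\E_{test}$, the observation $\cC\sim P_{test}$ is independent of $\cD$. Under $\E_{train}$, an index $J$ is chosen uniformly and $\cC\sim P(\cdot|\varphi_J)$.
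\item We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$, and take $0\ln0=0$. If $\overline w=0$, then $S$ may be given any value in $[0,n]$.
\item The proofs in \cite{hkg} state their corrections for quantities divided by $n$. Their $O(\ln\ln N/\ln N)$ and $o(1)$ therefore mean errors $O(\ln n)$ and $o(n)$ in $S$.
\end{itemize}

\subsection{The rate function hypothesis}

Let $\epsilon=-n^{-1}\ln P(c|\varphi)$ be the intensive energy. Hunt et al.\ write its density under $P_0$ as $e^{-nR(\epsilon)}$, and their saddle point argument holds the rate function $R$ fixed as $n\to\infty$. They assume that $R$ is $C^1$, and that the finitely many extrema of $R$ and $R'$ lie at energies $n\epsilon=O(1)$. On the scale of $\epsilon$ this window is a single point, the minimum of $R$. Hence $R'$ is strictly monotone on each side of that point, negative on the left and positive on the right. In other words, $R$ is strictly convex. This monotonicity of $R'$ is the property that their proof invokes.

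We need only the following weaker condition, which says that Chernoff's bound is nearly tight. It does not require a density.

\begin{definition}\label{def:regular}
The observation $c$ is \emph{regular} if there are $b>1$ and a continuous function $\kappa:[0,b]\to[0,\infty)$ with $\kappa(0)=0$, both independent of $N$, with the following property. For each $s\in(0,b]$, some positive multiple $u$ of $P(c|\cdot)$ and some $r$ with $\ln n\le r=o(n)$ satisfy
\begin{equation}\label{eq:regular}
P_0(u\ge1)\ge e^{-n\kappa(s)-r},\qquad \E u^s\le e^{-n\kappa(s)+r}.
\end{equation}
It is \emph{sharply regular} if one can take $r=A\ln n$ for all $s$, with $A$ constant.
\end{definition}

\begin{lemma}\label{lem:rate}
Let $R$ be a fixed strictly convex $C^1$ function on an open interval $U$, tending to $+\infty$ at any finite endpoint. Suppose that $\epsilon$ takes values in $U$ and has density $e^{-nR(\epsilon)+O(\ln n)}$, uniformly on $U$. Then $c$ is sharply regular.
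\end{lemma}

\begin{proof}
For $s=0$ and $s=1$ the moment $\E e^{-ns\epsilon}$ is finite, so the convex function $R(\epsilon)+s\epsilon$ cannot be monotone on $U$. The open interval $R'(U)$ therefore contains $0$ and $-1$, and hence $[-b,0]$ for some $b>1$. For $s\in[0,b]$ define
\[
\epsilon_s=(R')^{-1}(-s),\qquad\kappa(s)=R(\epsilon_s),\qquad u=e^{n(\epsilon_s-\epsilon)} .
\]
Integrating the density over $[\epsilon_s-1/n,\epsilon_s]$ gives the first bound in \eqref{eq:regular}.

For the second, $g(\epsilon)=R(\epsilon)-R(\epsilon_s)+s(\epsilon-\epsilon_s)$ is nonnegative by convexity, and
\[
\E u^s=e^{-n\kappa(s)+O(\ln n)}\int_U e^{-ng},\qquad
\int_U e^{-ng}\le\int_U e^{-g}=O\Big(\int_U\big(e^{-R}+e^{-R-b\epsilon}\big)\Big).
\]
The last integral is finite, since a strictly convex function with an interior minimum grows at least linearly. All constants are uniform in $s$. At $s=0$ the two bounds force $\min R=\kappa(0)=0$.
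\end{proof}

\section{A proof from Jensen's inequality}\label{app:proof}

\subsection{The two inequalities}

The first lemma is the argument of \cite[Eq.~(9)]{hou}.

\begin{lemma}\label{lem:cover}
If $v(\varphi)\ge0$ and $\E v=1$, then
\[
\tfrac12\big(\E|\overline v-1|\big)^2\le\E[\overline v\ln\overline v]\le\E[v\ln(1+v/N)].
\]
\end{lemma}

\begin{proof}
The left inequality is Pinsker's inequality $\frac12\|Q-P\|_1^2\le D_{KL}(Q\|P)$ \cite[Lemma 11.6.1]{cover}, with $dQ/dP=\overline v$. For the right one, put $v_1=v(\varphi_1)$. By symmetry, $\E[\overline v\ln\overline v]=\E[v_1\ln\overline v]$. By Jensen's inequality, $\E[\ln\overline v\mid\varphi_1]\le\ln(1+v_1/N)$.
\end{proof}

\begin{lemma}\label{lem:renyi}
Let $\mu$ be a probability measure, let $u\ge0$ have finite positive mean, and put $f=u/\E_\mu u$. For every $s>0$,
\[
\exp\big((s-1)\,\E_\mu[f\ln f]\big)\le\E_\mu f^s\le\frac{\E_\mu u^s}{\mu(u\ge1)^s}.
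\]
\end{lemma}

\begin{proof}
The left inequality is Jensen's inequality for the probability measure $f\mu$. The right one holds because $\E_\mu u\ge\mu(u\ge1)$.
\end{proof}

When $u$ is a multiple of the likelihood, $\E_\mu[f\ln f]$ equals $K$ for $\mu=P_0$. It equals $n-S$ when $\mu$ is the empirical distribution of $\cD$.

\subsection{The posterior entropy for a fixed observation}

\begin{theorem}[Pointwise formula]\label{thm:point}
If $c$ is regular, then $K/n\to\kappa(1)$ and
\[
\E\big|S-(n-K)_+\big|=o(n).
\]
If $\kappa(1)<1$, the error is $O(N^{-\delta})$ for some $\delta>0$. If $\kappa(1)>1$ and $c$ is sharply regular, it is $O(\ln n)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the surprise.} Lemma~\ref{lem:renyi} with $\mu=P_0$, together with \eqref{eq:regular}, gives
\begin{equation}\label{eq:moment}
e^{(s-1)K}\le\E w^s\le\frac{\E u^s}{P_0(u\ge1)^s}\le e^{(s-1)n\kappa(s)+(1+s)r}.
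\end{equation}
So $\limsup K/n\le\kappa(s)$ for $s>1$, and $\liminf K/n\ge\kappa(s)$ for $s<1$. Letting $s\to1$ shows that $K/n\to\kappa(1)$.

\medskip
\emph{Step 2: generalization, $\kappa(1)<1$.} Fix $s$ with $1<s\le\min(b,2)$ and $\kappa(s)<1$. Then fix $h$ with $(s-1)\kappa(s)<h<s-1$. Let $v$ be either of the functions
\[
w\qquad\text{and}\qquad\frac{1+w\ln w}{1+K}.
\]
Both are nonnegative with mean one. Both satisfy $v^{1+h}=O(1+w^s)$, because $1+h<s$. Since $\ln(1+y)\le y^h/h$ for $y\ge0$, Lemma~\ref{lem:cover} and \eqref{eq:moment} give
\[
\big(\E|\overline v-1|\big)^2\le\frac2h\,N^{-h}\,\E v^{1+h}\le N^{-h+(s-1)\kappa(s)+o(1)}.
\]
Thus $\E|\overline v-1|=O(N^{-4\delta})$ for some $\delta>0$. By Markov's inequality, both averages are within $N^{-2\delta}$ of $1$ outside an event of probability $O(N^{-2\delta})$. For large $N$ we have $0\le K\le n$, so \eqref{eq:S} gives $S=n-K+O(nN^{-2\delta})$ outside that event. On the event itself the error is at most $n$. The mean error is therefore $O(nN^{-2\delta})=O(N^{-\delta})$.

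\medskip
\emph{Step 3: memorization, $\kappa(1)\ge1$.} Take any $s\in(0,1)$ with $n(1-\kappa(s))\ge2r$, and put $q=P_0(u\ge1)$. Then $Nq\ge e^r\ge n$. By Chebyshev's inequality, the fraction of training images with $u\ge1$ is at least $q/2$, except with probability $4/n$. By Markov's inequality, $\overline{u^s}\le n\,\E u^s$, except with probability $1/n$. When both bounds hold, Lemma~\ref{lem:renyi} for the empirical distribution and \eqref{eq:moment} give
\[
e^{(s-1)(n-S)}\le\frac{2n\,\E u^s}{q^s}\le e^{(s-1)n\kappa(s)+4r}.
\]
Otherwise we use $S\le n$. Altogether,
\begin{equation}\label{eq:frozen}
\E S\le n\big(1-\kappa(s)\big)+\frac{4r}{1-s}+5 .
\end{equation}
By continuity, $\kappa$ takes every value in $(0,1)$ at some $s\in(0,1)$. Fixing $s$ with $\kappa(s)$ as close to $1$ as we please gives $\E S=o(n)$. Step 1 gives $(n-K)_+=o(n)$.

Finally, suppose that $\kappa(1)>1$ and $r=A\ln n$. Choose $s\in(0,1)$ with $\kappa(s)=1-2r/n$. This $s$ stays bounded away from $1$, because $\kappa>1$ near $1$. So \eqref{eq:frozen} gives $\E S=O(\ln n)$, while $(n-K)_+=0$ for large $N$.
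\end{proof}

\subsection{The posterior entropy for a test image}

\begin{theorem}[Test set formula]\label{thm:test}
Realize the test observations for all $N$ on one probability space, and suppose that they are almost surely regular. The function $\kappa$ may depend on the realization. If $\Var K(\cC)=o(n^2)$, then
\[
\E_{test}\big|S-(n-I)_+\big|=o(n).
\]
\end{theorem}

\begin{proof}
The conditional mean of $|S-(n-K(\cC))_+|/n$ given $\cC$ lies in $[0,1]$. It tends to zero almost surely by Theorem~\ref{thm:point}, so its expectation tends to zero. Since $I$ is the mean of $K(\cC)$, replacing $K(\cC)$ by $I$ costs at most $\sqrt{\Var K(\cC)}=o(n)$.
\end{proof}

\subsection{The posterior entropy for a training image}

In the training experiment the pair $(\varphi_J,\cC)$ has the true joint law of an image and its observation. So $\iota=\ln w(\varphi_J)$, evaluated at $c=\cC$, is the information density, and its mean is $I$. Of the hypotheses of \cite[Theorem D.3]{hkg}, we keep only the concentration of $\iota$.

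\begin{theorem}[Training set formula]\label{thm:train}
For every $N$, and every prior and channel with $I<\infty$,
\[
\E_{train}\big|S-(n-I)_+\big|\le\tfrac32+\E_{train}|\iota-I|.
\]
In particular, the error is $o(n)$ whenever $\Var\iota=o(n^2)$.
\end{theorem}

\begin{proof}
Given $\cD$ and $\cC$, the index $J$ has law $(p_i)$. Hence $S=\E_{train}[L\mid\cD,\cC]$, where
\[
L=-\ln p_J=n-\iota+\ln\overline w\ \ge0 .
\]
Put $\Delta=L-(n-\iota)_+=\ln\overline w-(\iota-n)_+$. Given $\cC=c$, the image $\varphi_J$ has density $w$ with respect to $P_0$, and $\cD$ has density $\overline w$ with respect to $P_0^{\otimes N}$. Lemma~\ref{lem:cover} with $v=w$ therefore says that
\[
\E_{train}[\ln\overline w\mid c]\le\E_{train}[\ln(1+e^{\iota-n})\mid c]\le\E_{train}[(\iota-n)_+\mid c]+\ln2 .
\]
So $\E_{train}[\Delta\mid c]\le\ln2$ whenever $K(c)<\infty$, which holds almost surely.

In the other direction, $\Delta$ equals either $L\ge0$ or $\ln\overline w$. Hence
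\[
\E_{train}[\Delta_-\mid c]\le\E\big[\overline w\,(\ln\overline w)_-\big]\le1/e .
\]
Since $|\Delta|=\Delta+2\Delta_-$, we obtain
\begin{equation}\label{eq:planted}
\E_{train}\big[\,|L-(n-\iota)_+|\ \big|\ c\,\big]\le\ln2+2/e<\tfrac32 .
\end{equation}
Average over $c$, and replace $\iota$ by $I$ at a cost of $\E_{train}|\iota-I|$. Replacing $L$ by its conditional mean $S$ cannot increase the mean distance to the constant $(n-I)_+$.
\end{proof}

\section{Relationship to the statements of Hunt et al.}\label{app:relation}

By Lemma~\ref{lem:rate}, Theorems~\ref{thm:point}, \ref{thm:test} and \ref{thm:train} give Theorems D.1, D.2 and D.3 of \cite{hkg}. There are two qualifications, and the following examples show that neither can be dropped.

\subsection{The logarithmic error fails on the phase boundary}

The pointwise theorem in \cite{hkg} claims an error $O(\ln n)$ also when $K=n$, where Theorem~\ref{thm:point} gives $o(n)$. It is known in physics that the critical random energy model has entropy of order $\sqrt n$ \cite{monthus}. We verify the lower bound.

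Let $P_0=\mathcal N(0,1)$. Given $\varphi$, let $\cC$ be a centered Gaussian of variance $e^{-2\sqrt{2n}\,\varphi}/(2\pi)$, and take $c=0$. Then $P(c|\varphi)=e^{\sqrt{2n}\,\varphi}$, so the rate function is $R(\epsilon)=\epsilon^2/4$. Under the true posterior, $\ln w\sim\mathcal N(n,2n)$. In particular $K=n$.

Insert an independent draw from the true posterior at a random position of $\cD$. The result $\cD'$ has the law of a training set of size $N+1$ in the training experiment, given $\cC=0$. By the grouping rule for entropy, its posterior entropy satisfies $S'\le S+\ln2$ (compare the constant in \cite{phan}). Put
\[
Y=n^{-1/2}\,\E_{train}[(n-\iota)_+\mid\cD',c].
\]
Then $Y$ has mean $1/\sqrt\pi$ and second moment at most $1$. By \eqref{eq:planted} for $N+1$ images, $|S'-\sqrt n\,Y|$ has mean at most $2$.

The Paley--Zygmund inequality $\Pr(Y\ge\frac12\E Y)\ge(\E Y)^2/(4\E Y^2)$ shows that $Y\ge1/(2\sqrt\pi)>1/4$ with probability at least $1/(4\pi)$. Therefore
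\[
\Pr\big(S\ge\sqrt n/4\big)\ge\frac1{4\pi}-o(1),\qquad\text{although }(n-K)_+=0 .
\]

\subsection{A tail bound alone does not imply the test set formula}

The test set theorem in \cite{hkg} calls its hypothesis ``sub-exponential tails'', but its proof relies on the pointwise theorem. We have accordingly used the rate function hypothesis. A bare tail bound is not enough.

Let $P_0$ be uniform on $M=N^3$ symbols. Let $\cC$ equal $\varphi$ with probability $1/2$, and be a fresh uniform symbol otherwise. With densities taken relative to the uniform distribution, $P(c|\varphi)$ equals $(M+1)/2$ if $\varphi=c$ and $1/2$ otherwise. The energy $E=-\ln P(c|\varphi)$ then satisfies $P_0(|E|\ge y)\le2e^{-y}$ for all $y\ge0$. The surprise $K=\frac32n+O(1)$ does not depend on $c$, so its variance is zero and \eqref{eq:main} predicts $S=o(n)$. However, a test observation matches no training image with probability at least $1-N^{-2}$. In that case the posterior is uniform and $S=n$.

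\end{document}
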